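# Sample complexity of cause-effect inference from the regression error asymmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Blöbaum et al. showed that, under an independence postulate and in the limit of small noise, the least-squares error is smaller in the causal direction. We ask how many observations any method needs to find the direction in their model. We consider monotone mechanisms with $s\ge2$ bounded derivatives and slope bounded away from zero, bounded noise of level $\alpha$ that may depend on the cause, regular densities, and unknown units of measurement. The limiting error ratio is at least $1+\gamma$, with $\gamma$ below a fixed constant. We determine the minimax sample size up to constant factors, jointly in $\alpha$ and $\gamma$. It has four regimes and is not monotone in the noise level. For fixed $\gamma$ it diverges as the noise vanishes, at the rate $(\alpha\log^{s-1}(1/\alpha))^{-1/(s+1)}$. An explicit algorithm attains the bound. For fixed $\gamma$, it needs polynomially fewer observations than any regression method needs to reach the noise level.

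## 1 Introduction

The causal direction between two variables can be read from observational data only under assumptions that treat cause and effect differently. Blöbaum et al. (2019) write the effect as $E=\phi(C)+\alpha N$, where the noise may depend on the cause, and postulate that $\phi'$ is uncorrelated with $\operatorname{Var}[N|c]\,p_C(c)$. For equally scaled variables and $\alpha\to0$, they prove that the ratio of the anticausal to the causal error tends to a limit $1+\Gamma\ge1$. Their algorithm RECI therefore compares two fitted regression errors.

This theorem concerns population quantities, as do the related criteria of Marx and Vreeken (2019) and Tagasovska et al. (2020). Consistency results are available for additive noise (Kpotufe et al., 2014), including vanishing noise under conditions on the fitted regressions (El Bouchattaoui, 2026). We know of no result on the number of observations required under the postulate.

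The closest statistical work concerns variance estimation with an unknown mean. Wang et al. (2008) and Shen et al. (2020) prove lower bounds by letting a random mean imitate noise, and we adapt this idea. Residuals from local interpolation go back to Gasser et al. (1986). Dobriban et al. (2026) and Aronow and Lopatto (2026) correct the response difference of a close pair using further observations, and our statistic is of this type. The minimax rates in these papers concern noise of constant order, where a twice differentiable mean in one dimension is no obstacle. Here it is the main obstacle.

We make three contributions, all under the assumptions of Section 2.3. 1) We prove a lower bound that holds for every method. 2) We match it with an algorithm that uses groups of observations at many scales. 3) We deduce that the minimax sample size is

$$
n^*\asymp\min\Big\{\frac1\alpha,\ \ \frac1\gamma+\alpha^{-\frac1{2s}}\gamma^{-\frac{4s+1}{8s}}+\big(\alpha\gamma\Lambda^{s-1}\big)^{-\frac1{s+1}}\Big\},
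\tag{1}
$$

where $\Lambda=\log(2+\gamma^\sigma/\alpha)$ and $\sigma=s+\frac{s+1}{4(s-1)}$. For $s=2$, the smoothness used by Blöbaum et al., this reads:

| Noise level | Order of $n^*$ |
|---|---|
| $\gamma\le\alpha\le1$ | $\alpha^{-1}$ |
| $\gamma^{7/4}\le\alpha\le\gamma$ | $\gamma^{-1}$ |
| $\gamma^{11/4}\le\alpha\le\gamma^{7/4}$ | $\alpha^{-1/4}\gamma^{-9/16}$ |
| $\alpha\le\gamma^{11/4}$ | $\big(\alpha\gamma\log(2+\gamma^{11/4}/\alpha)\big)^{-1/3}$ |

Thus no fixed sample size suffices in the very limit in which the error asymmetry is proved.

Section 2 defines the problem. Section 3 proves the lower bound and derives (1), and Section 4 gives the algorithm and its analysis.

## 2 Preliminaries

### 2.1 Problem setting and notation

We observe $n$ independent copies of $(X,Y)$, which equals $(C,E)$ or $(E,C)$ up to an increasing affine change of each coordinate. As for RECI, these units are unknown. In particular, the exact endpoints of the support of the effect are not supplied. A method may use $\alpha,\gamma,s$ and the constant $K$ below. We let $n^*$ be the least $n$ for which some method errs with probability at most $1/4$ for every admissible model and both orientations.

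Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ never depend on $n,\alpha,\gamma$. We write TV for total variation distance and $\operatorname{Hel}(p,q)=\|\sqrt p-\sqrt q\|_2$. Recall that $\mathrm{TV}\le\operatorname{Hel}$, that $\operatorname{Hel}^2$ is subadditive over products, and that neither distance increases when the data are processed.

### 2.2 General idea

The direction is encoded in how the noise variance changes along the curve, and measuring this takes about $1/\gamma$ noise values. A noise value becomes visible when an observation is interpolated from $s$ neighbors at distances $t_1,\dots,t_s$ with $t_1\cdots t_s\lesssim\alpha$. In addition, the mechanism can imitate the relevant change of variance unless one neighbor lies within

$$h:=(\alpha^2\sqrt\gamma)^{1/(2s)}.$$

To count such groups, put $\nu(u,\varepsilon)=\operatorname{vol}\{t\in[0,1]^s:t_1\le u,\ t_1\cdots t_s\le\varepsilon\}$ and

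$$
m(n):=n\,\nu(nh,\alpha n^s)=n^{s+1}\operatorname{vol}\{t\in[0,1/n]^s:t_1\le h,\ t_1\cdots t_s\le\alpha\}.
\tag{2}
$$

Then $m(n)\le n$, the ratio $m(n)/n$ is nondecreasing, and $m(n)/n^{s+1}$ is nonincreasing. The substitution $t_1\mapsto t_1/z$ gives

$$
\nu(u,z\varepsilon)\le\nu(zu,z\varepsilon)\le z\,\nu(u,\varepsilon)\qquad(z\ge1).
\tag{3}
$$

A second source of information is the group of about $n\alpha$ observations at the ends of the curve.

### 2.3 Assumptions

Fix an integer $s\ge2$ and $K\ge K_0(s)$. Let $0<\alpha\le1$ and $0<\gamma\le\gamma_0(s)$. A model $E=\phi(C)+\alpha N$ is *admissible* if the following hold.

1. **Invertible function:** $\phi\in C^s[0,1]$, $\phi(0)=0$, $\phi(1)=1$, $\phi'\ge1/K$, and $|\phi^{(j)}|\le K$ for $1\le j\le s$.
2. **Compact supports:** The density $p_{C,N}$ vanishes outside $[0,1]\times[-K,K]$, is at most $K$, and is $K$-Lipschitz in $c\in[0,1]$. We have $p_C\ge1/K$ on $[0,1]$. The convex hull of the support of $p_{N|c}$ does not depend on $c$.
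3. **Unit noise variance:** $\mathbb E[N|c]=0$ and $\mathbb E[N^2]=1$.
4. **Independence postulate:** $\mathbb E[N^2\phi'(C)]=1$.
5. **Margin:** $\Gamma:=\mathbb E[N^2/\phi'(C)^2]-1\ge\gamma$.

Assumptions 1–4 are those of Blöbaum et al., with uniform bounds and the Lipschitz condition added. Their Lemma 1 identifies $1+\Gamma$ as the limiting error ratio. Bounded conditional densities imply $\operatorname{Var}[N|c]\gtrsim1$, so the postulate gives

$$
\Gamma=\mathbb E\Big[N^2(\phi'-1)^2\,\frac{2\phi'+1}{\phi'^2}\Big]\asymp\int_0^1(\phi'-1)^2 .
\tag{4}
$$

## 3 Theory

We will show that the direction can be inferred exactly when $n\alpha+\gamma m(n)\gtrsim1$.

### 3.1 Lower bound theorem

In this subsection, constants depend only on $s$. Put $\delta=2\sqrt\gamma$. Fix an even, compactly supported density whose fourth root is smooth, and rescale it to a density $q$ with variance $1-4\delta$. All variables named $\xi$ are independent with density $q$.

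**Lemma 1 (Centered shifts).** *Let $\xi=(\xi_1,\dots,\xi_M)$, and let $W$ be independent of $\xi$ with $\mathbb EW=0$ and $\|W\|_1\le w$. Then the laws of $\xi+W$ and $\xi$ have Hellinger distance $O(w^2)$, uniformly in $M$.*

**Proof:** Let $U=(q^{\otimes M})^{1/4}$ and $U_W=U(\cdot-W)$. By the product form, $\|\partial_iU\|_4$ and $\|\partial_i\partial_jU^2\|_2$ are bounded independently of $M$. Taylor's formula and $\mathbb EW=0$ give $\|\mathbb EU_W^2-U^2\|_2\lesssim w^2$. With an independent copy $W'$, the Cauchy–Schwarz inequality gives, pointwise,

$$
0\le\sqrt{\mathbb EU_W^4}-\mathbb EU_W^2
\le\frac{\frac12\mathbb E(U_W^2-U_{W'}^2)^2}{\sqrt{\mathbb EU_W^4}}
\le2\sqrt{\mathbb E(U_W-U_{W'})^4}.
$$

The right side has $L^2$ norm $O(w^2)$, and $\mathbb EU_W^4$ is the density of $\xi+W$. $\square$

We now define the competing models. Let

$$
f_0(x)=x+\frac{\delta}{2\pi}\sin2\pi x,\qquad \tau_0^2=4\delta,\qquad \tau_1(x)^2=f_0'(x)^3-1+4\delta .
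$$

Since $1\le\tau_1^2/\delta\le8$, the functions $\tau_k/\sqrt\delta$ have bounded derivatives up to order $s$. Let $\theta=\sqrt2\cos\Theta$ with $\Theta$ uniform on $[0,2\pi]$, so that $\theta$ is centered with variance one. For $k\in\{0,1\}$, let $P_{k,f}$ be the law of

$$X\sim\mathrm{Unif}[0,1],\qquad Y=f(X)+\alpha\big(\xi+\tau_k(X)\theta\big).$$

**Lemma 2 (Reversal).** *Let $f=f_0+d$, where $d(0)=d(1)=0$, $\|d\|_{C^s}\lesssim1$ and $\|d'\|_\infty\lesssim\gamma$. For small $\alpha$, the law $P_{0,f}$ is admissible with direction $X\to Y$, and there is an admissible law $Q_f$ with direction $Y\to X$ such that*

$$\mathrm{TV}(Q_f,P_{1,f})\lesssim\alpha+\|d'\|_\infty .$$

**Proof:** For small $\gamma_0$ we have $\frac12\le f'\le2$ and $\|f'-1\|_2\ge\sqrt{2\gamma}-O(\gamma)\ge\sqrt\gamma$. Under $P_{0,f}$ the cause is uniform and the noise is independent of it with variance one. Hence Assumptions 1–4 hold, and (4) gives $\Gamma\ge\int(f'-1)^2\ge\gamma$.

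To define $Q_f$, take $U$ uniform on $[0,1]$, $Y=f(U)$ and $X=U+\alpha N$. With probability $\alpha$ let $N=2\xi$, and otherwise let $N=-\lambda(U)(\xi+\tau_1(U)\theta)$. Here $\lambda>0$ solves

$$(1-\alpha)\lambda^2f_0'^3+4\alpha(1-4\delta)=f'.$$

Thus $\lambda$ is Lipschitz and $\lambda f'=1+O(\alpha+\|d'\|_\infty)$. The component $2\xi$ determines the convex hull of the conditional support, so Assumptions 1 and 2 hold with $\phi=f^{-1}$. We have $\operatorname{Var}[N|U]=f'(U)$, while $Y$ has density $1/f'(U)$. Their product is one, which gives Assumptions 3 and 4. Finally,

$$\Gamma=\int f'^3-1=\int(f'-1)^2(f'+2)\ge\gamma.$$

To compare the laws, discard the component $2\xi$ and the values of $X$ outside $[O(\alpha),1-O(\alpha)]$. This costs $O(\alpha)$. Condition on $\theta$ and use the coordinates $x$ and $z=(y-f(x))/\alpha$. The density under $P_{1,f}$ is $q(z-\tau_1(x)\theta)$. Under $Q_f$ it is

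$$
\frac1{\lambda(u)f'(u)}\,q\Big(\frac{u-x}{\alpha\lambda(u)}-\tau_1(u)\theta\Big),\qquad u=f^{-1}(y)=x+\frac{\alpha z}{f'(x)}+O(\alpha^2).
$$

Both vanish unless $|z|\lesssim1$, and they differ by $O(\alpha+\|d'\|_\infty)$. $\square$

Next we construct a random function that can absorb noise. Let $B$ be smooth, equal to one on $[-\frac12,\frac12]$ and zero outside $(-1,1)$. For a length $\ell\le1$ put $\ell_l=2^{-l}\ell$ and

$$
D_1(x)=\sum_{l\ge0}2^{-l/2}\ell_l^s\sum_{j\in\mathbb Z}\sum_{r=0}^s\xi_{l,j,r}\,(x/\ell_l-j)^rB(x/\ell_l-j).
$$

Then $D_1\in C^s$ and $|D_1^{(r)}|\lesssim\ell^{s-r}$ for $0\le r\le s$.

Given distinct points $x_1,\dots,x_n$ and an index $i$, let $t_1\le\dots\le t_{s+1}$ be the smallest of the numbers $\min\{1,|x_j-x_i|/(2\ell)\}$, $j\ne i$, padded with ones if necessary. Set

$$\rho_i=\ell^s\,t_1\cdots t_s\sqrt{t_{s+1}}.$$

**Lemma 3 (Moving one value).** *There is a change of finitely many coefficients $\xi_{l,j,r}$, of $\ell^1$ norm $O(1/\rho_i)$, that increases $D_1(x_i)$ by one and fixes $D_1$ at all the other points.*

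**Proof:** Choose $l$ with $t_{s+1}/2<2^{-l}\le t_{s+1}$ and $j$ with $|x_i/\ell_l-j|\le\frac12$. At most $s$ other points lie at distance less than $2\ell t_{s+1}$ from $x_i$, and the bump $B(x/\ell_l-j)$ vanishes at all points farther away. Multiply the bump by the product of $(x-x_k)/(x_i-x_k)$ over these near points. In the variable $x/\ell_l-j$, this polynomial has coefficients $O(t_{s+1}^s/(t_1\cdots t_s))$. It remains to divide by the amplitude $2^{-l/2}\ell_l^s\asymp\ell^st_{s+1}^{s+1/2}$. $\square$

**Theorem 1 (Lower bound).** *For every $\eta>0$ there is $c_0>0$ such that, if $n\alpha+\gamma m(n)\le c_0$, every method errs with probability at least $\frac12-\eta$ on some admissible model.*

**Proof:** By Le Cam's method (Tsybakov, 2009, Chapter 2), it suffices to find a mixture of laws $P_{0,f}^{\otimes n}$ and a mixture of laws $Q_f^{\otimes n}$ at total variation distance at most $2\eta$. Fix a small $\kappa\le1/100$ and take $c_0<\kappa^{s+1}$.

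If $n\gamma\le\kappa$, take $f=f_0$. Lemma 1, applied conditionally on $X$, gives $\operatorname{Hel}^2(P_{0,f},P_{1,f})\lesssim\gamma$. By Lemma 2 the two samples are at distance $O(\sqrt\kappa+c_0)$.

*The mixtures.* Now let $n\gamma>\kappa$ and put $\ell=\kappa/n<\gamma$. Then $h\le\ell$. Indeed, otherwise $\alpha n^s\ge(nh)^s>\kappa^s$, so that $\gamma m(n)\ge\kappa^{s+1}$. With independent uniform phases $\Theta_j$, define

$$D_2(x)=\sqrt2\cos\Big(\sum_j\Theta_jB(x/h-j)\Big).$$

At each $x$ some phase has coefficient one, so $D_2(x)$ has the law of $\theta$. Let $\chi$ vanish at $0$ and $1$, equal one on $[\ell,1-\ell]$, and satisfy $|\chi^{(r)}|\lesssim\ell^{-r}$. Under hypothesis $k$ we use $f=f_0+d$ with

$$d=\chi\,(D_1+\alpha\tau_{1-k}D_2).$$

Since $\alpha\sqrt\delta\asymp h^s$, we have $|d^{(r)}|\lesssim\ell^{s-r}$ for $r\le s$. So Lemma 2 applies, and replacing $Q_f$ by $P_{1,f}$ costs $O(n\alpha+\kappa)$.

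Condition on the design points $x_i$. Except with probability $2\kappa$ they all lie in $[\ell,1-\ell]$, and then

$$
Y_i-f_0(x_i)=D_1(x_i)+\alpha\xi_i+\alpha W_i,\qquad W_i=\tau_k(x_i)\theta_i+\tau_{1-k}(x_i)D_2(x_i).
$$

The vector $W$ is centered and independent of all the $\xi$'s, and $|W_i|\lesssim\sqrt\delta$.

*Isolated points.* Call $i$ isolated if no other point lies at distance less than $2h$. Then $W_i$ is independent of everything else and has the same law under both hypotheses. Setting these $W_i$ to zero can only increase the distance, and we do so.

*Clusters.* Cut the design at every gap of length at least $2\ell$. The resulting clusters are independent. Let $S_i$ be the size of the cluster containing $i$.

Each remaining term $\alpha W_i$ can be produced either by shifting $\xi_i$ by $W_i$, or by applying $\alpha W_i$ times the change in Lemma 3. Use the first way if $\rho_i\le\alpha$ and the second otherwise. In each cluster the total shift is centered, with $\ell^1$ norm $O(\sqrt\delta\sum_i\min\{1,\alpha/\rho_i\})$. Compare both hypotheses with $W=0$ by Lemma 1, apply Hölder's inequality, and sum over clusters. This gives

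$$
\operatorname{Hel}^2\lesssim\gamma\sum_{i\text{ not isolated}}S_i^3\min\{1,\alpha/\rho_i\}^4 .
\tag{5}
$$

*Averaging over the design.* The $i$th summand is at most $S_i^3\,\Phi(t_1,\dots,t_{s+1})$, where

$$
\Phi(t)=\mathbf 1\{t_1\le h/\ell\}\,\min\Big\{1,\frac{\alpha\ell^{-s}}{t_1\cdots t_s\sqrt{t_{s+1}}}\Big\}^4 .
$$

Sum over the number $r\le s+1$ of entries below one, and over the at most $n^r$ ordered choices of the corresponding neighbors. Each scaled distance has density at most $4\ell\le1/n$ on $[0,1)$.

Given $x_i$ and these neighbors, the event $S_i=j\ge2s+4$ requires $j/2$ of the remaining points to fall in an interval of length $4\ell j$. This has probability at most $(8e\kappa)^{j/2}$, so $S_i^3$ has bounded conditional mean.

Since $\Phi$ is nonincreasing in each coordinate, the expected summand is at most a constant times

$$
\int_{[0,1]^{s+1}}\Phi=\int_0^1\!\!\int_0^1\nu\Big(\frac h\ell,\frac{\alpha\ell^{-s}}{t^{1/2}y^{1/4}}\Big)\,dy\,dt\le\frac83\,\kappa^{-s}\nu(nh,\alpha n^s),
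$$

where the last step uses (3). Thus (5) has expectation $O(\kappa^{-s}\gamma m(n))$.

In both cases the total distance is $O(\sqrt\kappa+c_0+\sqrt{\kappa^{-s}c_0})$. Choose first $\kappa$ and then $c_0$ small. $\square$

The two hypotheses exchange a small part of the noise for oscillations of the mechanism. An isolated observation cannot tell these apart. A close pair could, but $D_1$ hides the difference unless the nearby observations determine the mechanism to within $\alpha$.

### 3.2 Sample complexity theorem

**Theorem 2 (Sample complexity).** *Under Assumptions 1–5, relation (1) holds with constants depending only on $s$ and $K$.*

**Proof:** By Theorem 1, Theorem 3 below and the monotonicity of $m(n)/n$, the number $n^*$ has the order of the solution of $n\alpha+\gamma m(n)=1$.

A product of $s$ independent uniform variables has density $\log^{s-1}(1/z)/(s-1)!$. Its distribution function is therefore $F(z)\asymp\min\{1,z\log^{s-1}(2+1/z)\}$. If $nh\ge1$, then $m(n)=n$. Otherwise $m(n)=n^2h\,F(\alpha n^{s-1}/h)$. Hence

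$$
m(n)\asymp\min\Big\{n,\ n^2h,\ \alpha n^{s+1}\log^{s-1}\Big(2+\frac h{\alpha n^{s-1}}\Big)\Big\}.
$$

The first two terms reach $1/\gamma$ at $n=1/\gamma$ and at $n_2=(\gamma h)^{-1/2}$. For the third, put

$$\zeta=\frac h{\alpha n_2^{s-1}}=(\gamma^\sigma/\alpha)^{\frac{s-1}{2s}}.$$

At $n=yn_2$, the third term times $\gamma$ equals $y^{s+1}\zeta^{-1}\log^{s-1}(2+\zeta/y^{s-1})$. This is of order one when $y^{s+1}\asymp\zeta/\log^{s-1}(2+\zeta)$, that is, when $n\asymp(\alpha\gamma\Lambda^{s-1})^{-1/(s+1)}$. These three thresholds are the three summands in (1). $\square$

### 3.3 Remark

For fixed $\gamma$, regression needs more data than (1), by a standard argument. Take a uniform cause and independent noise. Add to $f_0$ bumps of height a small multiple of $n^{-s}$, with independent signs, on $2n$ equal intervals. Half of the intervals contain no observation, so every regression method has worst-case excess error $\gtrsim n^{-2s}$.

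Its prediction error can therefore be of order $\alpha^2$ only if $n\gtrsim\alpha^{-1/s}$. This does not show that RECI errs on smaller samples. It shows that the errors it compares then need not approximate the population errors that justify it.

## 4 Algorithm

The algorithm estimates the difference of the two population errors without fitting either regression to the noise level. It uses a large constant $A_1$ and a small constant $c\le1$. If a step is undefined, it answers arbitrarily.

**Algorithm 1.**

1. *Edge test.* If $n\alpha\ge A_1$, compute for each variable the gap between its two smallest values, divided by its sample range. Return the variable with the smaller ratio as the cause.
2. *Splitting.* Otherwise split the sample into $s+3$ equal parts, and let $n$ now denote the size of one part.
3. *Scaling.* Rescale both variables so that the first part has minimum $0$ and maximum $1$. Divide $[0,1]$ into cells of width $H=1/\lceil\sqrt n\rceil$.
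4. *Slope.* From the second part, pick one point with abscissa in every other cell. Let $\hat f$ be the piecewise linear interpolant, continued linearly at the ends. Put $G=\hat f'^{-2}-1$ on $[0,1]$ and $G=0$ elsewhere.
5. *Decision.* Compute the statistic $T$ in (6) from the other parts $\mathcal S_0,\dots,\mathcal S_s$. Return $X\to Y$ if $T>0$, and $Y\to X$ otherwise.

To define $T$, take one point $(x_j,y_j)$ from each $\mathcal S_j$. Put $a_j=x_j-x_0$ for $j<s$, and $t=x_s-x_0$. We use the tuple only if $a=(a_1,\dots,a_{s-1})$ lies in

$$\mathcal A=\{0<a_1,\quad 2a_j\le a_{j+1}\ \text{ for }1\le j\le s-2,\quad a_{s-1}\le1/n\}.$$

Let $L_0,\dots,L_{s-1}$ be the Lagrange polynomials for the nodes $a_0=0,a_1,\dots,a_{s-1}$, and set

$$b(a)=\min\{a_1,\ ch,\ \alpha/(a_1\cdots a_{s-1})\}.$$

For $j<s$, a point of $\mathcal S_j$ has weight $\omega_j$ equal to $H$ divided by the number of points of $\mathcal S_j$ in its cell. Outside $[0,1]$ it has weight zero. Points of $\mathcal S_s$ have weight $\omega_s=1/n$. Fix a bounded kernel $\Psi$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,2s$. Then

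$$
T=\sum_{\text{tuples with }a\in\mathcal A}\omega_0\cdots\omega_s\,G(x_0)\,\Psi\Big(\frac t{b(a)}\Big)\Big(y_s-\sum_{j<s}L_j(t)y_j\Big)^2 .
\tag{6}
$$

### 4.1 Upper bound theorem

Each factor of $L_j(t)$ has modulus at most $4$ for complex $|t|\le\max\{a_j,a_1\}$. So $L_j$ is bounded for $|t|\le a_1$. By Cauchy's estimate, its coefficients $c_{ji}$ of $t^i$ satisfy $|c_{ji}|\lesssim a_j^{-i}$ for $j\ge1$.

Let $f\in C^s(\mathbb R)$ have a bounded $s$th derivative, and write $b=b(a)$. For $|t|\le b$, the interpolation error satisfies

$$
r(x,t):=f(x+t)-\sum_{j<s}L_j(t)f(x+a_j),\qquad |r(x,t)|\lesssim b\,a_1\cdots a_{s-1}\le\alpha .
\tag{7}
$$

This error can be as large as the noise. The next lemma shows that its square nearly cancels after averaging. A similar doubling of smoothness is used for integrated squared densities by Giné and Nickl (2008).

**Lemma 4 (Bias cancellation).** *Let $\beta(x)=b^{-1}\int\Psi(t/b)\,r(x,t)^2dt$. For every compactly supported function $W$ of total variation $O(1)$,*

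$$\Big|\int W\beta\Big|\lesssim b^{2s}\|W\|_1+\alpha^2/n .$$

**Proof:** Write $r(x,t)=R(x,t)+\sum_{i=1}^{s-1}u_i(x)t^i$. Here $R=O(|t|^s)$ is the Taylor remainder of $f$ at $x$, and

$$u_i(x)=\frac{f^{(i)}(x)}{i!}-\sum_jc_{ji}f(x+a_j).$$

As a functional of $f$, this vanishes on polynomials of degree less than $s$. Apply it to $f^{(l)}$ minus its Taylor polynomial of degree $s-l-1$. This gives

$$
|u_i^{(l)}|\lesssim n^{-(s-i-l)}\qquad(0\le l\le s-i).
\tag{8}
$$

The kernel annihilates $t,\dots,t^{2s}$, so

$$\beta(x)=O(b^{2s})+2\sum_{i=1}^{s-1}u_i(x)\,b^i\int y^i\Psi(y)f(x+by)\,dy .$$

By its vanishing moments, $y^i\Psi(y)$ is the $(2s-i)$th derivative of a bounded function $\Psi_i$ supported in $[-1,1]$. Integration by parts turns the $i$th summand into $\pm b^{2s}u_iF_i^{(s-i)}$, where $F_i(x)=\int\Psi_i(y)f^{(s)}(x+by)\,dy$ is bounded.

Convolve with a smooth even mollifier $\mu$ of width $1/n$, and move the $s-i$ derivatives from $F_i$ onto $\mu$ and $u_i$. Since $\|\mu^{(j)}\|_1\lesssim n^j$, the bound (8) gives $|\mu*\beta|\lesssim b^{2s}$. Finally, $\|W-\mu*W\|_1\lesssim1/n$, and $|\beta|\lesssim\alpha^2$ by (7). $\square$

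**Theorem 3 (Upper bound).** *For every $\eta>0$ there are $A_1,c,A$, depending on $\eta,s,K$, such that Algorithm 1 errs with probability at most $\eta$ on every admissible model whenever $n\alpha+\gamma m(n)\ge A$.*

**Proof:** Let $\pi$ be the density of $(\phi(C),N)$. It is bounded, and Lipschitz in its first argument on $[0,1]$.

*Edge test.* We have $p_E(y)=\int\pi(y-\alpha z,z)\,dz$, so $p_E$ is $O(1/\alpha)$-Lipschitz on all of $\mathbb R$. Its distribution function therefore satisfies $F_E\gtrsim\alpha p_E^2$, which means that $\sqrt{F_E}$ is $O(\alpha^{-1/2})$-Lipschitz.

In terms of uniform order statistics, the first gap of $E$ is thus at least a constant times $\sqrt\alpha\,(\sqrt{U_{(2)}}-\sqrt{U_{(1)}})$. With probability $1-\eta$, this gap is $\gtrsim\sqrt{\alpha/n}$, the first gap of $C$ is $O(1/n)$, and the range of $C$ is at least $\frac12$. The range of $E$ is bounded. So the test is correct once $n\alpha\ge A_1$, for $A_1$ large.

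From now on $\alpha\lesssim1/n$. Splitting changes $m=m(n)$ by a bounded factor, so $\gamma m$ and $\gamma n$ can be made arbitrarily large by increasing $A$.

*Scaling.* With probability $1-\eta/3$, the rescaled variables are affine functions of $C$ and $E$ whose coefficients are within $O(1/n)$ of the identity. Condition on such a first part. Extend $\phi$ to $\mathbb R$ with comparable bounds on its derivatives.

If $X$ is the cause, let $\bar f=\phi$, $p=p_C$ and $v(x)=\operatorname{Var}[N|C=x]$. If $X$ is the effect, let $\bar f=\phi^{-1}$, let $p$ be the density of $\phi(C)$, and let $v(x)=\bar f'(x)^2\operatorname{Var}[N|\phi(C)=x]$. The functions $p$ and $v$ are Lipschitz on $[0,1]$ and bounded above and away from zero.

In both cases $Y=f(X)+\alpha Z$, where $f$ is $\bar f$ in the rescaled coordinates, and both $Z$ and $p_X$ are bounded. On an interval $J=[O(1/n),1-O(1/n)]$,

$$
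p_X=p+O(1/n),\qquad\mathbb E[Z|x]=O(1/n),\qquad\mathbb E[Z^2|x]=v(x)+O(1/n).
\tag{9}
$$

In the first case this is immediate. In the second it follows from $Z=-N\bar f'(X)+O(1/n)$ and the joint density $\pi(y-\alpha z,z)$ of $(E,N)$.

With $g(y)=y^{-2}-1$, the definitions and (4) give

$$\int_0^1pv\,g(\bar f')=\pm\Gamma,\qquad\int_0^1g(\bar f')^2\lesssim\Gamma .$$

The sign is positive exactly when $X$ is the cause.

*Slope.* By Chernoff's bound, with probability $1-\eta/3$ each remaining part has $\asymp nH$ points in each cell. Condition on the second part and on the cell memberships in $\mathcal S_0,\dots,\mathcal S_{s-1}$, assuming that their counts are of this order.

Then $\hat f=\bar f+O(1/n)$ and $\hat f'=\bar f'+O(H)$ on $[0,1]$. Inside $[0,1]$, the function $G$ has $O(1/H)$ jumps of size $O(H)$, so its total variation is $O(1)$. Expand

$$G=g(\bar f')+g'(\bar f')(\hat f-\bar f)'+O(H^2),$$

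and integrate the middle term by parts against the Lipschitz function $pv\,g'(\bar f')$. We obtain

$$
\int pvG=\pm\Gamma+O(1/n),\qquad\int G^2\lesssim\Gamma .
\tag{10}
$$

*Mean.* Under our conditioning the points are independent and their weights are fixed and $O(1/n)$. The weighted intensity of each $\mathcal S_j$, $j<s$, is $Hp_X(x)/\Pr(X\in\text{cell of }x)$. It is bounded, and equals $1+O(H)$ on $J$.

By (7), the squared residual in (6) is $O(\alpha^2)$ when $|t|\le b$. If all abscissae lie in $J$, then by (9) its conditional mean is

$$r(x_0,t)^2+\alpha^2v(x_0)\Big(1+\sum_jL_j(t)^2\Big)+O(\alpha^2/n).$$

The polynomial in parentheses has degree at most $2s-2$ and value $2$ at zero, so its integral against $\Psi(t/b)$ is $2b$.

Put $V=\int_{\mathcal A}b(a)\,da$. Anchors $x_0$ within $O(1/n)$ of the ends contribute $O(\alpha^2V/n)$. Apply Lemma 4 with $W=Gp$, and use (10) and $b^{2s}\le c^{2s}\alpha^2\sqrt\gamma$. This yields

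$$
\frac{\mathbb ET}{2\alpha^2V}=\pm\Gamma+O\big(\sqrt{\Gamma/n}+1/n+c^{2s}\Gamma\big).
\tag{11}
$$

*Variance.* Call a tuple active if $a\in\mathcal A$, $|t|\le b(a)$ and its weights are nonzero. Let $T_i$ be the sum of the terms of (6) that contain observation $i$. Since $T-T_i$ does not depend on that observation, the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) gives $\operatorname{Var}T\le\sum_i\mathbb ET_i^2$.

For an active tuple, let $M$ count the observations in $\mathcal S_0,\dots,\mathcal S_s$ within $3/n$ of $x_0$. Each point of the tuple belongs to at most $M^s$ active tuples. Given the tuple, $M-s-1$ is a sum of independent indicators with bounded mean, so $M^s$ has bounded mean. By the Cauchy–Schwarz inequality,

$$
\operatorname{Var}T\lesssim\frac{\alpha^4}{n^{2s+2}}\,\mathbb E\sum_{\text{active}}G(x_0)^2M^s\lesssim\frac{\alpha^4V\Gamma}{n^{s+1}} .
$$

To bound $V$ from below, sort the coordinates of the second set in (2). This loses at most a factor $s!$ in volume. Then map $t_1\le\dots\le t_s$ to $t=c\,2^{-s}t_1$ and $a_j=2^{j-s}t_{j+1}$. The image satisfies $a\in\mathcal A$ and $0\le t\le b(a)$, so $n^{s+1}V\gtrsim cm$. Consequently,

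$$
\operatorname{Var}\Big(\frac T{2\alpha^2V}\Big)\lesssim\frac{\Gamma^2}{c\,\gamma m}.
\tag{12}
$$

Choose $c$ small and then $A$ large. By (11), (12) and Chebyshev's inequality, $T$ has the correct sign with conditional probability at least $1-\eta/3$. $\square$

### 4.2 Discussion

The divergence in (1) comes from allowing the noise to depend on the cause. Suppose that $N$ is known to be independent of $C$. The postulate then reads $\mathbb E\phi'(C)=1$, which gives $-\mathbb E\log\phi'(C)\asymp\Gamma$.

Replace $T$ by the sum of $-\log\hat f'$ over the points of $\mathcal S_s$ in $[0,1]$, divided by $n$. This is a version of the criterion of Daniušis et al. (2010). The argument for (10) shows that its mean is $\mp\mathbb E\log\phi'(C)+O(1/n)$ and its variance is $O(\Gamma/n)$. Hence $O(\min\{1/\alpha,1/\gamma\})$ observations suffice in this subclass, however small the noise is.

## 5 Conclusion

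For a regular version of the model of Blöbaum et al., we determined up to constants how many observations identify the causal direction. The problem is hard both when the mechanism is nearly linear and the noise is comparably small, and when the noise is so small that the mechanism can absorb it. The results are worst-case statements, and the algorithm uses the noise level and the smoothness as inputs. We have not evaluated it empirically, and we leave open whether the same rates can be reached without these inputs.
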